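# FOUR FLOWS SUFFICE, ONE DOES NOT: COMPLETE CERTIFICATES FOR DISSIPATIVE NEURAL SDES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structural projection makes a Neural SDE dissipative, but it needs a Lyapunov function in advance, and a wrong choice biases the model. For ODEs, a standard remedy is to learn the function as $\|\Phi\|^2$, where $\Phi$ is an invertible network, or flow. We prove that this remedy fails for SDEs, and we repair it. In every dimension $d\ge3$ there is a dissipative, uniformly elliptic SDE with bounded smooth coefficients that has no convex or single-flow certificate. Models with such certificates cannot even approximate it uniformly in the far field, whatever their latent dimension and decoder. In contrast, every dissipative SDE with smooth coefficients and nondegenerate noise is certified, at its original rate, by the minimum of **four** functions $\|\Phi_i\|^2$, in any dimension. For degenerate noise and partial dissipativity, $d+1$ flows suffice and reproduce the original certificate at infinity, a task that can require $d$. Projection onto these certificates guarantees stability for every choice of the flows. Hence it excludes no dissipative dynamics and needs no prior Lyapunov function.

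## 1 INTRODUCTION

### 1.1 Background and Contributions

Anonymous (2026) enforces a Foster–Lyapunov inequality on a Neural SDE by projecting its drift, and reports better behavior far from the training data. That paper leaves three related problems open. The Lyapunov function must be supplied by the user. Projection has no effect where the gradient of that function vanishes, so feasibility on this singular set needs a separate argument. Finally, its no-regret theorem assumes that the true dynamics satisfy the chosen constraint, which is the source of its stability–flexibility trade-off.

Learning an unrestricted Lyapunov function would address the first and third problems, but would leave the singular set unknown. We therefore ask:

*Is there a family of certificates with a known, finite singular set that covers every dissipative SDE?*

The natural candidate is $\|\Phi\|^2$, which amounts to a quadratic prior in learned coordinates. Our contributions are: (1) we refute this candidate, and every other family with simply connected sublevel sets, by an obstruction that survives approximation and latent augmentation; (2) we show that minima of $d+1$ such functions answer the question for all partially dissipative systems, and that this count is optimal to within one if the certificate is to be preserved; (3) we show that four suffice in every dimension when the noise is nondegenerate; (4) we deduce approximation by certified finite networks, uniformly over all times.

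### 1.2 Related Work

Wilson (1967) and Grüne et al. (1999) describe the topology of deterministic Lyapunov functions and their reduction to quadratic form. The strongest recent results for flows are due to Jongeneel (2026a; 2026b), building on Boumal et al. (2026): one flow certifies every globally stable hyperbolic equilibrium, and invertible networks approximate this certificate. Harting et al. (2026) and Liu (2026) give other deterministic universality theorems. Projection onto a learned certificate goes back to Kolter & Manek (2019). Stochastic models have used convex certificates (Zhang et al., 2022) or a single flow (Urain et al., 2020). We know of no earlier completeness theorem for a stochastic certificate family with a prescribed singular set.

Several ingredients come from other fields. Briane et al. (2004) used interlocked rings to break a planar theorem of conductivity theory in three dimensions, and Alberti et al. (2017) forced critical points in elliptic boundary problems. Those results concern particular solutions, whereas we must defeat every coercive supersolution. Minimum-type Lyapunov functions are familiar for switched systems (Geromel & Colaneri, 2006). Ball coverings and cup-length bounds belong to Lusternik–Schnirelmann theory (Takens, 1968); we need coverings of all sublevel sets at once, with control of second derivatives. We also adapt engulfing (Stallings, 1962) and the rearrangement of critical values (Milnor, 1965).

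## 2 PRELIMINARIES

Let $x\in\mathbb R^d$ be the coordinates selected for dissipativity, and let $\zeta$ collect time and any unselected coordinates. The selected block satisfies

$$dX_t=\mu(\zeta_t,X_t)\,dt+\sigma(\zeta_t,X_t)\,dB_t. \tag{1}$$

We assume that the coefficients are measurable and locally bounded in $x$, uniformly in $\zeta$. With $a=\sigma\sigma^\top$ and a rate $c_1>0$, set

$$\mathcal Lf=\langle\mu,\nabla f\rangle+\tfrac12a:\nabla^2f,\qquad \mathcal Af=\mathcal Lf+c_1f.$$

A function is *proper* if its sublevel sets are compact. A *certificate* is a proper $V\in C^2(\mathbb R^d;[0,\infty))$ such that

$$\mathcal AV\le c_2\quad\text{for all }(\zeta,x). \tag{2}$$

This is the partial dissipativity of Anonymous (2026, Definition 3.1). We call equation 1 *elliptic* if its coefficients are smooth, do not depend on $\zeta$, and satisfy $a(x)\succ0$ everywhere. An elliptic SDE with a certificate is geometrically ergodic (Meyn & Tweedie, 1993).

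A *flow energy* is a function $W=\|\Phi\|^2$, where $\Phi$ is a smooth orientation-preserving diffeomorphism of $\mathbb R^d$. Its only critical point is its *center* $\Phi^{-1}(0)$.

We write $d_S$ for the Prokhorov distance between path laws on $[0,S]$. It is the infimum of those $\delta$ for which some coupling has $\mathbb P(\sup_{t\le S}\|X_t-Y_t\|>\delta)\le\delta$.

## 3 METHODS

### 3.1 Projection onto a Minimum of Flows

**Definition 3.1** ($k$-flow Neural SDE)**.** Take free coefficients $(\mu^{\rm free},\sigma)$, flow energies $W_1,\dots,W_k$ with centers $o_i$, and constants $c_1>0$ and

$$c_2>\max_i\ \limsup_{x\to o_i}\ \sup_\zeta\ \tfrac12a:\nabla^2W_i. \tag{3}$$

Let $\widehat V=\min_iW_i$, and let $\iota(x)$ be the least index attaining the minimum. The model has diffusion $\sigma$ and drift

$$\mu^{\rm str}=\mu^{\rm free}-\frac{[\mathcal A^{\rm free}W_\iota-c_2]_+}{\|\nabla W_\iota\|^2}\,\nabla W_\iota, \tag{4}$$

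with no correction where $\nabla W_\iota=0$.

For continuous autonomous $\sigma$, the right side of equation 3 is $\max_i\|D\Phi_i(o_i)\sigma(o_i)\|_F^2$. Singular-set feasibility then takes $k$ evaluations.

**Proposition 3.2** (Soundness)**.** *Every non-explosive solution of a $k$-flow model with $X_0=x$ satisfies*

$$\mathbb E\widehat V(X_t)\le e^{-c_1t}\widehat V(x)+c_2/c_1. \tag{5}$$

*If the coefficients do not depend on $\zeta$, and $\sigma$ is locally Lipschitz and invertible, then a unique strong solution exists and does not explode.*

Appendix A.1 contains the proof. We say that $W_1,\dots,W_k$ *certify* an SDE if, for some finite $c$,

$$\mathcal AW_i\le c\quad\text{wherever }W_i=\widehat V,\qquad i=1,\dots,k. \tag{6}$$

For large $c_2$, equation 4 then leaves the true drift unchanged on the whole space. In particular, the feasibility hypothesis of the no-regret theorem of Anonymous (2026) holds at the true diffusion.

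### 3.2 One Flow Does Not Suffice

Without noise, a certificate has no critical points above the level $c_2/c_1$, so its large sublevel sets are contractible. With noise, there may be no certificate of this shape.

**Theorem 3.3** (Topological obstruction)**.** *For every $d\ge3$ there are $S,\delta>0$ and a uniformly elliptic SDE $X$ on $\mathbb R^d$, with bounded, smooth, Lipschitz coefficients and a smooth certificate, for which the following holds.*

*Let $(Z^z)_{z\in\mathbb R^N}$ be non-explosive solutions of any autonomous SDE, in any dimension $N$. Let $g:\mathbb R^N\to\mathbb R^d$ be continuous and onto. Let $W\ge0$ be $C^2$, with $\mathcal L^ZW\le-c_1W+c_2$ for some $c_1>0$ and $c_2$. Suppose that, for all large $w$, the set $\{W<w\}$ is connected and simply connected and $g$ is bounded on it. Then*

$$\limsup_{\|g(z)\|\to\infty}d_S\big(g(Z^z),X^{g(z)}\big)\ge\delta. \tag{7}$$

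Appendix A.2 contains the proof. The theorem covers convex functions and all functions $\|\Phi\|^2$ with $\Phi$ a homeomorphism. It also covers partially dissipative latent models with these certificates, provided that the certificate confines the output.

Taking $Z=X$ shows that every certificate of $X$ has an *unbounded singular set*. Otherwise, gradient flow would make its large sublevel sets homotopy equivalent to $\mathbb R^d$.

The example circulates around chains of linked rings. A simply connected sublevel set that contains one ring must meet the next. A certificate is almost constant along each ring, so it cannot grow along the chain.

### 3.3 Completeness for Partially Dissipative Systems

**Theorem 3.4** (Completeness with $d+1$ flows)**.** *Suppose that equation 1 has a certificate $V$ with constants $(c_1,c_2)$, and let $\varepsilon>0$. Then $d+1$ flow energies certify it at the same rate $c_1$. Outside a compact set, $|\widehat V-V|\le\varepsilon$ and equation 6 holds with $c=c_2+\varepsilon$.*

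Appendices A.3 and A.4 contain the proof. The theorem needs neither ellipticity nor continuity of the coefficients, so it includes integrated models. Its conclusion cannot be reached with fewer than $d$ flows.

**Proposition 3.5** (Cost of preserving the certificate)**.** *For every $d\ge2$, some elliptic SDE has a certificate $V$ with the following property. If a minimum $\widehat V$ of $k$ flow energies satisfies $V/C\le\widehat V\le CV$ outside a compact set, for some constant $C$, then $k\ge d$.*

Appendix A.5 contains the proof.

### 3.4 A Bound Independent of the Dimension

Nondegenerate noise almost surely misses submanifolds of codimension two. We can therefore raise a certificate near such sets at negligible cost in equation 2. Allowing this change removes the dependence on $d$.

**Theorem 3.6** (Four flows suffice)**.** *In any dimension, an elliptic SDE with a certificate $V$ of rate $c_1$ is certified by four flow energies at the same rate, with $\widehat V\ge V-1$ outside a compact set.*

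Appendix A.6 contains the proof. The flows can be replaced by finite networks without losing long-horizon accuracy. Let $d_{\rm BL}$ denote the bounded-Lipschitz distance between laws.

**Corollary 3.7** (Approximation for all times)**.** *In the setting of Theorem 3.6, with $d\ge2$, there are four-flow models $X^n$ built from finite networks, with common constants $(c_1,c_2)$, such that for every compact $K$,*

$$\sup_{x\in K}\ \sup_{t\ge0}\ d_{\rm BL}\big(X_t^{n,x},X_t^x\big)\longrightarrow0.$$

Appendix A.7 contains the proof.

## 4 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

For dissipative targets, the stability–flexibility trade-off comes from the choice of certificate family. A single flow cannot remove it, but a minimum of flows can, while keeping the singular set finite and explicit.

Several questions remain. For elliptic systems with $d\ge3$, the optimal number of flows is two, three or four, and we do not determine which. We do not treat the single-flow question in the plane. Theorem 3.3 tests every latent state that decodes to the far field, so it does not exclude accuracy on a preferred subset of latent states. The completeness theorems may enlarge $c_2$, and they take the selected coordinates as given. Finally, these are representation results: we give no bounds on network size or sample complexity, and we report no experiments.

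## A METHOD APPENDIX

### A.1 Proof of Proposition 3.2

By equation 3, the residual $\mathcal A^{\rm free}W_i-c_2$ is negative near $o_i$, uniformly in $\zeta$. The projected drift is therefore locally bounded, and it satisfies $\mathcal AW_\iota\le c_2$ everywhere.

For continuous semimartingales $Y,Y'$, Tanaka's formula gives

$$d\min(Y,Y')=\mathbf 1_{Y\le Y'}\,dY+\mathbf 1_{Y>Y'}\,dY'-\tfrac12\,dL,$$

with $L$ nondecreasing. Iterating shows that $e^{c_1t}(\widehat V(X_t)-c_2/c_1)$ is a local supermartingale. Localization and Fatou's lemma give equation 5.

Bounded measurable drift with bounded, Lipschitz, uniformly nondegenerate diffusion admits a unique strong solution (Veretennikov, 1981). Localization gives a unique solution up to explosion. The stopped supermartingale bound excludes explosion because $\widehat V$ is proper. ∎

### A.2 Proof of Theorem 3.3

We first prove the obstruction for a periodic reference process in $\mathbb R^3$. We then find dissipative elliptic SDEs arbitrarily close to it.

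**Step 1: the reference process.** For $n\in\mathbb Z$, let $R_n$ be the circle of radius 2 centered at $(3n,0,0)$. It lies in $\{x_3=0\}$ for even $n$ and in $\{x_2=0\}$ for odd $n$. Consecutive rings are linked. Translate this chain by $\{0\}\times10\mathbb Z^2$. Distinct rings are at distance at least 1.

Let $\rho$ be the distance to the union of the rings. Near each ring, let $\partial_\varphi$ generate rotation about its axis, with orientations chosen periodically. Choose smooth functions $u,v,s$ of $\rho$ with $(u,v,s)=(\rho,1,0)$ for $\rho\le0.3$, with $(u,v,s)=(0,0,1)$ for $\rho\ge0.4$, and with $s>0$ for $\rho>0.3$. Define

$$dX^0=b_0(X^0)\,dt+s\,dB,\qquad b_0=-u\nabla\rho+v\,\partial_\varphi.$$

In a given chain, let $N_n$ be the closed $0.2$-neighborhood of $R_n$. For fixed $n$, let $\Delta$ be the closed $0.1$-neighborhood of the flat disc spanning $R_{n+1}$. Let $\mathcal B$ be the closed ball of radius 10 about the center of $R_n$.

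There is a continuous *angle* $\vartheta:\mathbb R^3\setminus R_{n+1}\to\mathbb R/\mathbb Z$ that vanishes outside $\Delta$ and has degree $+1$ along $R_n$. To obtain it, take the normalized solid angle of $R_{n+1}$ and subtract a cutoff times its real lift off the disc. Angle increments along a path are defined by lifting.

**Step 2: three finite-time properties.** There are $S>0$, $C\ge1$ and $p\in(0,1)$ such that, for all small $\varepsilon$, any continuous process started at $x$ and within $d_S$-distance less than $\varepsilon$ of $X^{0,x}$ has these properties.

* **Spin.** If $x\in N_n$, then with probability at least $1-\varepsilon$ the path stays in $\operatorname{int}\mathcal B\setminus R_{n+1}$, its angle increment stays in $(-C,C)$, and at time $S$ it is in $N_n$ with increment at least 1.
* **Capture.** If $x\in\Delta$, then with probability at least $p$ it hits $N_n\cup N_{n+1}\cup N_{n+2}$ by time $S$, before hitting $\partial\mathcal B$ and before its increment reaches $\pm C$.
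* **Entry.** For any $x$, with probability at least $p$ it hits a tube $N_j$ of some chain by time $S$, before moving distance 20 from $x$.

For Capture, move from $x$ toward $R_{n+1}$ along a segment in the convex set $\Delta$, until $\rho$ is slightly above $0.3$. Omit this segment if $\rho(x)\le0.3$. Then follow $b_0$, which leads into the interior of one of the three tubes. Since $s>0$ on the segment, this is a control path of the SDE. By the support theorem (Stroock & Varadhan, 1972), each uniform neighborhood of it has positive probability.

Continuity in the initial state and compactness reduce the argument to finitely many such paths. The angle is uniformly continuous away from $R_{n+1}$, so its increments before capture are bounded for all nearby paths. This gives uniform constants that survive small perturbations in $d_S$. Entry follows in the same way, and periodicity makes the constants independent of the ring.

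For Spin, $X^0$ is deterministic in $N_n$, with $\dot\rho=-\rho$ and $\dot\varphi=1$. Enlarge $S$ until its increment is at least 2, and then enlarge $C$.

Now fix $\lambda>0$ with $e^{\lambda C}\le2$ and $(1-p)e^{\lambda C}\le1-p/2$. Fix integers $Q>2/p$ and $J\ge(40Q+25)/3$. Choose $\varepsilon\le1/2$ so small that $b=24\varepsilon/\lambda$ satisfies

$$b<1,\qquad b\lambda C\le p/2,\qquad(1-b)^J\ge1/2.$$

Suppose, for a contradiction, that $(Z,g,W)$ is as in the theorem, with values in $\mathbb R^3$, and that $d_S(g(Z^z),X^{0,g(z)})<\varepsilon$ whenever $g_1(z)$ is large.

**Step 3: linked rings have nearly equal energy.** Choose $w_0$ so that the topological hypotheses hold for $w\ge w_0$, and $\mathcal L^ZW\le-1$ on $\{W\ge w_0\}$. If $W(Z)\ge w_0$ before a stopping time $\tau$, then $\tau$ is almost surely finite and

$$\mathbb EW(Z_\tau)+\mathbb E\tau\le W(z). \tag{8}$$

Define, for a given chain,

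$$m(r)=\inf\{W(z):g_1(z)\ge r\},\qquad m_n=\inf\Big\{W(z):g(z)\in\bigcup_{j\ge n}N_j\Big\}.$$

These are finite because $g$ is onto. Also, $m(r)\uparrow\infty$ because $g$ is bounded on sublevel sets. We claim that, for all large $n$ and in every chain,

$$m_{n+1}-m_n\le b\,\big(m_{n+1}-m(3n-10)\big). \tag{9}$$

Write $w=m_{n+1}$ and $\ell=m(3n-10)>w_0$. We may assume $w>\ell$. On the simply connected set $\{W<w\}$, the map $g$ avoids $N_{n+1}\cup N_{n+2}$, so $\vartheta\circ g$ has a continuous real lift $\omega$. The connected set $\{W<w_0\}$ is mapped outside $\mathcal B$. We can therefore normalize $\omega=0$ on it.

On $\mathcal S=\{z:W(z)<w,\ g(z)\in\mathcal B\}$, set

$$D=\frac{w-W}{w-\ell}\in(0,1],\qquad \Psi=e^{-\lambda|\omega|}\mathbf 1_{g\notin N_n}+b\,\frac\lambda2\int_\omega^\infty e^{-\lambda|y|}\,dy.$$

We *kill* the process when $W$ reaches $w$, and put $D=\Psi=0$ there. We show that $D\le\Psi$. Suppose instead that $M=\sup_{\mathcal S}(D-\Psi)>0$. Fix $z\in\mathcal S$ and write $q=e^{-\lambda|\omega(z)|}$.

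*Case 1: $g(z)\in N_n$.* Stop at time $S$, on killing, when $g(Z)$ hits $\partial\mathcal B$, or when $\omega$ has changed by $\pm C$. On the Spin event, $\Psi$ drops by at least $b\lambda q/4$. Otherwise it rises by at most $2q+b\lambda Cq\le3q$. By the choice of $b$, its mean does not increase. By equation 8, the mean of $D$ increases by at least $\mathbb E\tau/(w-\ell)$. On the Spin event, either $\tau=S$ or the process is killed. Hence

$$(D-\Psi)(z)\le M-\gamma,\qquad\gamma=\tfrac12\min\{M,\ S/(w-\ell)\}.$$

*Case 2: $g(z)\in\Delta\setminus N_n$.* Use the same stopping rule, and also stop when $g(Z)$ hits $N_n$. On the Capture event, the process ends over $N_n$ or is killed. The mean change of $\Psi$ is thus at most

$$\big((1-p)e^{\lambda C}-1+b\lambda C\big)q\le0.$$

Equation 8 and Case 1 give $(D-\Psi)(z)\le M-p\gamma$.

*Case 3: $g(z)\notin\Delta\cup N_n$.* If $\omega(z)=0$, then $\Psi(z)\ge1\ge D(z)$. Otherwise, run until killing or until $g(Z)$ hits $\Delta\cup N_n$. Meanwhile $\omega$ is a nonzero constant, so $W\ge w_0$ and equation 8 applies. The final value of $\Psi$ is at most $\Psi(z)$. Cases 1 and 2 give $(D-\Psi)(z)\le M-p\gamma$.

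These bounds contradict the definition of $M$. Thus $D\le\Psi\le b$ over $N_n$, which is equation 9.

**Step 4: the energy cannot grow.** Let $r$ be large, let $g_1(z)\ge r$, and put $\ell=m(r-40)$. Any tube $N_n$ within distance 20 of $g(z)$ has $3n\ge r-22.2$. Iterating equation 9 gives

$$m_n-\ell\ge(1-b)^J(m_{n+J}-\ell)\ge\tfrac12\big(m(r+40Q)-\ell\big).$$

Entry and equation 8 now give $W(z)-\ell\ge\frac p2(m(r+40Q)-\ell)$. Take the infimum over $z$. With $\alpha_i=m(40i)$, we obtain

$$\alpha_{i+Q}-\alpha_{i-1}\le\tfrac2p(\alpha_i-\alpha_{i-1})\qquad(i\ge i_0).$$

Summing over $i_0\le i\le I$ yields $(Q+1)(\alpha_I-\alpha_{i_0+Q})\le\frac2p\alpha_I$. Since $Q>2/p$, the sequence $\alpha_I$ is bounded. This contradicts $m(r)\to\infty$.

**Step 5: a dissipative neighbor.** For $\eta>0$, define the scalar functions

$$a=s^2+\eta,\qquad U=\sum_{i=1}^3\sqrt{1+x_i^2},\qquad \pi=a^{-1}\exp\Big(-2\int_0^\rho\frac ua-\eta U\Big).$$

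Near a ring with center $c$, let $h=e^{\eta(U-U(c))}v\,\partial_\varphi$, and let $h=0$ elsewhere. Then $\operatorname{div}(\pi h)=0$. Let $X$ have generator

$$\mathcal Lf=\frac1{2\pi}\operatorname{div}(\pi a\nabla f)+\langle h,\nabla f\rangle.$$

Its drift is $-u\nabla\rho+h-\frac12\eta a\nabla U$, and its diffusion is $\sqrt a\,I$. These coefficients are smooth, bounded and Lipschitz, and they converge uniformly to those of $X^0$ as $\eta\to0$. By synchronous coupling and Grönwall's inequality, we can fix $\eta$ with $\sup_xd_S(X^x,X^{0,x})\le\varepsilon/2$. Steps 3 and 4 then prove equation 7 with $\delta=\varepsilon/2$.

To find a certificate, we follow the Lax–Milgram argument of Cattiaux & Guillin (2017). The density $\pi$ is within constant factors of a product of two-sided exponential densities, so it satisfies a Poincaré inequality. Hence, for a nonzero bump function $\chi\ge0$ and some $c_1>0$,

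$$2c_1\int f^2\pi\le\int\big(\tfrac12a\|\nabla f\|^2+\chi f^2\big)\pi.$$

The term containing $h$ is bounded and antisymmetric. The form of $-\mathcal L+\chi-c_1$ is therefore bounded and coercive on $H^1(\pi)$. We obtain a solution of

$$\mathcal LV=-c_1V+\chi V-1,$$

which is smooth by elliptic regularity. Testing against its negative part gives $V\ge0$. Equation 2 holds with $c_2=\max\chi V$. Moreover, $V(x)$ dominates the mean hitting time of $\operatorname{supp}\chi$. That time tends to infinity with $\|x\|$ because the coefficients are bounded, so $V$ is proper.

For $d>3$, append independent coordinates $dX_i=-\tanh(X_i)\,dt+dB_i$ and add $\sum_{i>3}\cosh x_i$ to $V$. This is again a certificate, since $\mathcal L\cosh x_i\le-\frac12\cosh x_i+1$. Apply the obstruction to the first three coordinates of $g$. ∎

### A.3 Matching One Flow to a Morse Function

We use three standard tools.

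* **Radial rescaling.** Let $\|P\|^2$ be a flow energy. Suppose that $W$ is smooth and proper, equals $\|P\|^2$ near the center, and has positive derivative along the preimages of open rays under $P$. Then $W$ is the flow energy of $\sqrt W\,P/\|P\|$.
* **Disc theorem** (Palais, 1960). Two orientation-preserving embeddings of a closed $d$-ball in a connected open subset of $\mathbb R^d$ differ by a diffeomorphism compactly supported in that set.
* **Insertion** (Milnor, 1965, Lemma 4.7). Across a compact slab of regular levels, a gradient-like field can be altered so that its transit map is composed with any diffeomorphism of the level that is isotopic to the identity.

A *descent* $(\mathcal U,G,\xi)$ consists of an open set $\mathcal U\subset\mathbb R^d$, a proper smooth $G:\mathcal U\to[0,\infty)$, and a smooth field $\xi$, with these properties:

1. $\xi G<0$ away from the zeros of $\xi$.
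2. Each zero $p$ has a chart in which $G=G(p)-\|x_-\|^2+\|x_+\|^2$ and $\xi=-\nabla G$. Its *index* is $\dim x_-$.
3. Exactly one zero $o$ has index 0, and $G(o)=0$.
4. The forward orbits of any bounded subset of $\mathcal U$ form a bounded set.

The last property is automatic when $\mathcal U=\mathbb R^d$. Let $S_p$ be the set of points that flow to $p$. It is an embedded submanifold whose codimension is the index of $p$. The *basin* $\Omega=S_o$ is open and dense in each regular level. Each set $\{G<t\}$ with $t>0$ is connected, because each component contains a local minimum.

**Lemma A.1.** *Given a certificate $V$ and $\varepsilon>0$, there is a descent $(\mathbb R^d,G,\xi)$ with distinct critical values and with $\mathcal AG$ bounded above. Outside a compact set, $|G-V|\le\varepsilon$ and $\mathcal AG\le c_2+\varepsilon$.*

*Proof.* Smooth Morse functions with distinct critical values are dense in the strong $C^2$ topology. By local boundedness of the coefficients, some such $G$ satisfies both inequalities everywhere. At a local minimum $\mathcal LG\ge0$, so $G\le(c_2+\varepsilon)/c_1$ there. Hence there are finitely many local minima.

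Choose a regular sublevel set that contains them all in one component. It is then connected. Inside it, cancel all but one minimum against critical points of index 1 (Milnor, 1965, Theorem 8.1). Keep the critical values distinct and normalize the minimum to zero. These changes have compact support, so $\mathcal AG$ stays bounded above. Take $\xi=-\nabla G$ for a metric that is Euclidean in Morse charts. ∎

**Lemma A.2** (One flow)**.** *Let $F:\mathbb R^d\to[0,\infty)$ be continuous and proper, with $\{F<t\}$ connected for all $t>0$. Let $(\mathcal U,G,\xi)$ be a descent with $G\ge F$. Let $A\subset\Omega\cap\{G=F\}$ be closed in $\mathbb R^d$, and suppose that $F(A)$ omits arbitrarily large values. Then some flow energy $W\ge F$ equals $F$ on $A$. At every point where $W=F$, the functions $W$ and $G$ agree to second order.*

*Proof.* **Step 1: compact sets.** Given a compact $K\subset\Omega$ and $t>0$, we construct a flow energy $W\ge F$ such that

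$$W=G\text{ near }K\cup\{o\},\qquad\{W\le t\}\subset\Omega\cap\{G\le W\}. \tag{10}$$

By the disc theorem, the Morse chart on a small set $\{G\le16\epsilon^2\}$ extends to a global diffeomorphism $P_0$. Flowing along a cutoff of $\xi$ gives an orbit-preserving diffeomorphism $h$, compactly supported in $\Omega\setminus\{o\}$, with $h(K)\subset\{G<\epsilon^2\}$. Put $P=P_0\circ h$ and $r=\|P\|$. On $\{r\le4\epsilon\}\subset\Omega$, the rays of $P$ are reversed orbits, so $\partial_rG>0$ there for $r>0$.

Along each ray, define

$$W=\int_0^r\big(\beta\,\partial_rG+\gamma\big)\,dr'.$$

Here $\beta(r)\ge0$ is a cutoff equal to 1 on $[0,2\epsilon]$ and to 0 beyond $3\epsilon$. The smooth function $\gamma(r)$ vanishes on $[0,\epsilon]$ and is positive afterwards. Choose it so that $\int_0^r\gamma>t+r+\max_{\|P\|\le r}F$ for $r\ge2\epsilon$. Then $W\ge G$ for $r\le2\epsilon$, and $W>\max(t,F)$ beyond. Radial rescaling gives the claim.

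**Step 2: switching flows.** Let $W=\|\Phi\|^2$ and $W'=\|\Phi'\|^2$ both dominate $F$. Let $0<s<s'<t$, let $B=\{W\le s'\}$, and let $D$ be compact. Assume that a diffeomorphism compactly supported in $\{F<t\}$ moves $B\cup D$ into a closed Euclidean ball contained in $\{F<t\}$. We construct a flow energy $W''=\|\Phi''\|^2\ge F$ with

$$\Phi''=\Phi\text{ on }\{W\le s\},\qquad W''=W'\text{ on }\{F\ge t\},\qquad W''<t\text{ on }D. \tag{11}$$

The disc theorem moves the Euclidean ball into $\{W'<t\}\subset\{F<t\}$. Apply it once more inside $\{W'<t\}$. The composite diffeomorphism $\kappa$ is compactly supported in $\{F<t\}$, satisfies $\Phi'\circ\kappa=\Phi$ on $B$, and has $W'\circ\kappa<t$ on $D$.

Choose a diffeomorphism $\theta\ge\mathrm{id}$ of $[0,\infty)$ that is the identity outside $(s,t)$ and has $\theta(s')\ge\max_{\operatorname{supp}\kappa}F$. Set $W''=\theta\circ W'\circ\kappa$. It is at least $W$ on $B$, at least $\theta(s')$ on $\operatorname{supp}\kappa\setminus B$, and at least $W'$ off $\operatorname{supp}\kappa$. Thus $W''\ge F$, and radial rescaling gives equation 11.

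**Step 3: exhaustion.** The set $F(A)$ is closed, so there are arbitrarily high intervals disjoint from it. Put $t_0=1$ and $D_n=\{F\le t_n\}$. Inductively choose such intervals $[s_{n+1},t_{n+1}]$, with $s_{n+1}>t_n$, so high that $D_n$ and the forward orbits of $D_n\cap\mathcal U$ lie in a closed Euclidean ball inside $\{F<s_{n+1}\}$.

Let $W^{(n)}$ satisfy equation 10 for $K=A\cap\{F\le s_{n+1}\}$ and $t=t_{n+1}$. Start from $\widetilde W_0=W^{(0)}$. Suppose that $\widetilde W_n\ge F$ equals $W^{(n)}$ on $\{F\ge t_n\}$. For $s'\in(s_{n+1},t_{n+1})$,

$$\{\widetilde W_n\le s'\}\subset D_n\cup\{W^{(n)}\le s'\}.$$

The last set is compact in $\Omega\cap\{G<t_{n+1}\}$. The flow of a suitable cutoff of $\xi$, compactly supported in this open set, carries it into $D_n$. The same flow moves $D_n$ only along forward orbits. Step 2 therefore applies with $D=D_n$. Use it to switch from $\widetilde W_n$ to $W^{(n+1)}$ across $[s_{n+1},t_{n+1}]$, and call the result $\widetilde W_{n+1}$.

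By induction, $\widetilde W_n=G$ near $o$ and near $A\cap\{F<s_{n+1}\}$. Since $\widetilde W_{n+1}<s_{n+2}$ on $D_n$, all later switches leave the diffeomorphism unchanged there. The diffeomorphisms thus stabilize on compact sets. Their limit is an injective local diffeomorphism. It is proper because its energy dominates $F$, and hence it is onto.

**Step 4: removing other contacts.** Add a smooth nonnegative function whose zero set is the union of $A$ and a small closed ball about $o$, and whose derivatives all vanish on that set. Take it small enough that the radial derivatives stay positive. The sum is a flow energy, and it can equal $F$ only on that zero set. ∎

### A.4 Proof of Theorem 3.4

Take the descent of Lemma A.1, with tolerance $\varepsilon/2$. If $d=1$, then $G$ is already a flow energy. Assume $d\ge2$.

**Step 1: splitting the critical points.** For each zero $p\ne o$, choose a ball-shaped chart with $x_1$ among the coordinates $x_-$. Choose $\delta_p>0$ so that the slabs $\{|G-G(p)|\le2\delta_p\}$ are disjoint and avoid $o$. Take it small enough that orbits leaving the vicinity of $p$ reach level $G(p)-2\delta_p$ inside the chart.

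Let $\Lambda_p\subset\{|G-G(p)|<\delta_p\}$ be a small closed coordinate ball about $p$. Let $\chi\ge0$ be supported in its interior and equal to 1 near $p$. On $\Lambda_p$, define

$$G^\pm=G\pm2\epsilon_px_1\chi,\qquad\xi^\pm=-\nabla G^\pm,\qquad\Lambda_p^\pm=\Lambda_p\cap\{\pm x_1\le0\}. \tag{12}$$

Elsewhere, keep $G$ and $\xi$. For small $\epsilon_p$, both pairs are descents, and their only zero in $\Lambda_p$ is $\pm\epsilon_pe_1$. We also arrange that $|G^\pm-G|$ and $|\mathcal A(G^\pm-G)|$ are at most $\varepsilon/2$. On $\Lambda_p^\pm$ we have $\min(G^+,G^-)=G^\pm$.

On $\{x_1=0\}$, the first component of $\xi^\pm$ is $\mp2\epsilon_p\chi$. Orbits from $\Lambda_p^\pm$ therefore stay in their half-space, which contains no zero, until they reach level $G(p)-\delta_p$.

Within the chart, this level is a sphere in $x_-$ times an open disc in $x_+$. The arrival points form a compact set that misses one pole of the sphere, so they lie in an open $(d-1)$-cell. An isotopy of that cell compresses them into the basin, which is open and dense. Insert this isotopy between levels $G(p)-2\delta_p$ and $G(p)-\delta_p$. Treating the zeros in order of increasing value, we obtain $\Lambda_p^\pm\subset\Omega^\pm$ for every $p$.

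**Step 2: general position.** Consider $d+1$ descents $(G_i,\xi_i)$. The first two are the plus and minus descents, and the rest are copies of $(G,\xi)$. Choose disjoint sequences $\mathcal T_i$ of positive levels that tend to infinity and avoid the slabs. Put

$$O_i=\Omega_i\setminus G_i^{-1}(\mathcal T_i).$$

We perturb the fields so that these open sets cover $\mathbb R^d$. For $\|\theta\|<1$, let $h_\theta$ be the time-one map of

$$\kappa(G_i)\sum_{j<l}\theta_{jl}\big(\partial_jG_i\,\partial_l-\partial_lG_i\,\partial_j\big),$$

where $\kappa$ is smooth and positive. This map preserves $G_i$. The fields in the sum span the tangent space of the level at every regular point.

Choose $\kappa$ small enough on each compact range of levels that two properties hold. First, $h_\theta(\Omega_i)$ still contains the half-balls assigned to it. Second, for every $p\ne o$, the map $(\theta,x)\mapsto h_\theta(x)$, with $x\in S_p$, is a submersion at points mapped outside the balls $\Lambda_q$. Here $\theta$ supplies the directions tangent to the level, and the orbit through $x$ supplies the remaining one.

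By parametric transversality, almost every $\theta$ makes these stable manifolds transverse, outside the balls, to any given countable family of submanifolds. Push forward the fields one at a time. At each stage, use the family consisting of all chosen levels, all earlier stable manifolds, and their intersections.

Outside the balls, any $j$ basin complements then meet in dimension at most $d-j$. On a chosen level, they meet in dimension at most $d-1-j$. A point missed by every $O_i$ would lie in $d+1$ complements, or in $d$ complements and a chosen level. Both are impossible. The balls themselves lie in $O_1\cup O_2$.

**Step 3: assembling the flows.** Let $F=\min(G^+,G^-)$. Its strict sublevel sets are unions of connected sets containing $o$, so they are connected. By the shrinking lemma, the closed set $E=\mathbb R^d\setminus\bigcup_p\operatorname{int}\Lambda_p$ is a union of closed sets $A_i\subset E\cap O_i$. Add all $\Lambda_p^+$ to $A_1$ and all $\Lambda_p^-$ to $A_2$.

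The sets $A_i$ cover $\mathbb R^d$. Each lies in $\Omega_i\cap\{G_i=F\}$, and $F(A_i)$ omits $\mathcal T_i$. Lemma A.2 gives flow energies with $\min_iW_i=F$. Wherever $W_i=F$, we have $\mathcal AW_i=\mathcal AG_i\le\mathcal AG+\varepsilon/2$. Lemma A.1 now gives all the stated bounds. ∎

### A.5 Proof of Proposition 3.5

Let $K_n$ be a smooth compact domain made from the ball of radius $3n$, joined by a thin rod to a thickened torus $\mathbb T^{d-1}\times[-1,1]$ in the shell $3n<\|x\|<3n+3$. Then $K_n\simeq\mathbb T^{d-1}$ and $K_n\subset\operatorname{int}K_{n+1}$.

Each component of $K_{n+1}\setminus\operatorname{int}K_n$ meets $\partial K_n$. Cancelling minima as in Lemma A.1 therefore gives a proper Morse function $V\ge0$ with a single local minimum, of value zero, and with regular sublevel sets $K_n=\{V\le\alpha_n\}$. Reparameterize it so that $[\alpha_n,n\alpha_n]$ contains no critical value.

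At each point, some pair $(\mu,a)$ with $a\succ0$ satisfies $\mathcal LV+V<1$. At a regular point, use the drift. At a critical point of positive index, use a negative Hessian direction. At the minimum, take $a$ small. The condition is open and convex, so a partition of unity gives an elliptic SDE with certificate $V$.

If $\widehat V$ is comparable to $V$ as stated, then for large $n$,

$$K_n\subset\{\widehat V<2C\alpha_n\}\subset\{V\le n\alpha_n\}.$$

The outer set deformation retracts onto the inner one. Hence the middle set carries $d-1$ cohomology classes of degree one with nonzero product. It is also a union of $k$ contractible open sets, so every product of $k$ classes of positive degree vanishes on it. Thus $k\ge d$. ∎

### A.6 Proof of Theorem 3.6

By Theorem 3.4 we may assume $d\ge4$. Take the descent of Lemma A.1, with tolerance $1/2$. By insertion at successive critical levels, make its stable and unstable manifolds transverse (Smale, 1961). Then $\overline{S_p}\setminus S_p$ lies in stable manifolds of strictly higher index. Each compact set meets only finitely many $S_p$, so

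$$Y=\bigcup_{\operatorname{index}p\ge2}S_p$$

is closed and has measure zero. We use one flow near $Y$, raise $G$ to infinity on $Y$, and cover the remainder with three flows.

**Step 1: a flow energy that works near $Y$.** Choose a radial flow energy $T_0$, centered at $o$, with $T_0>G$ off $o$. Take a locally finite family of balls $B_j$ whose closures avoid $o$, and nonnegative $\chi_j\in C_c^\infty(B_j)$ with $\sum_j\chi_j=1$ on $Y$.

Because $Y$ is null, there are $f_j\in C_c^\infty(B_j)$ of arbitrarily small $L^{2d}$ norm that equal $1+\sup_{B_j}|\mathcal AT_0|$ on $Y\cap\operatorname{supp}\chi_j$. Solve $\mathcal Lu_j=-f_j$ in $B_j$ with zero boundary values. The $W^{2,2d}$ estimate (Gilbarg & Trudinger, 2001, Theorem 9.15 and Lemma 9.17) and Sobolev embedding give $\|u_j\|_{C^1}\le C_j\|f_j\|_{L^{2d}}$.

The difference $\mathcal A(\chi_ju_j)+\chi_jf_j$ involves only $u_j$ and $\nabla u_j$. For sufficiently small norms, $T=T_0+\sum_j\chi_ju_j$ therefore satisfies $\mathcal AT<0$ on $Y$ and $T>G$ off $o$. By radial rescaling, it is a flow energy. Let $O=\{\mathcal AT<0\}$, an open neighborhood of $Y$.

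**Step 2: raising one critical point.** Call a proper smooth function $H$ on $\mathbb R^d$ a *height* if $\xi H<0$ away from the zeros of $\xi$.

**Lemma A.3.** *Let $H$ be a height and let $p$ have index $k\ge2$. Suppose that $H(p)\le b-1$, and that $H>b$ at all zeros of higher index. For every $\eta>0$ and every neighborhood of $S_p$, there is a smooth $\psi\ge0$, compactly supported in that neighborhood and away from the other zeros, such that*

$$H+\psi\text{ is a height},\qquad(H+\psi)(p)>b-1,\qquad\mathcal A\psi\le\eta.$$

*Proof.* We have $H>b$ on all stable manifolds of higher index, so $S_p\cap\{H\le b\}$ is compact. Take a thin normal tube over it for the Riemannian metric $a^{-1}$. Let $\Pi$ be its projection onto $S_p$, and let $r$ be the normal distance.

For small $\delta>0$, choose a smooth profile $f$ with $-1+\delta\le f'\le0$. Require it to equal a constant greater than $b-1-H(p)$ on $(-\infty,H(p)+\delta]$, and to vanish exactly on $[b-\delta,\infty)$. Set

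$$R=f\circ H\circ\Pi,\qquad\psi=R\,\phi(r).$$

The function $\phi$ will decrease from $\phi(0)=1$ to zero within the tube.

Since $\mathcal AR=0$ where $R=0$, compactness gives $K\ge0$ with $\mathcal AR\le\eta/2+KR$ on the tube. By Gauss's lemma, $\langle a\nabla r,\nabla r\rangle=1$ and $\langle a\nabla R,\nabla r\rangle=0$. Hence

$$\mathcal A\psi=R\,\mathcal L\phi+\phi\,\mathcal AR\le R(\mathcal L\phi+K\phi)+\eta/2. \tag{13}$$

Also, $\mathcal Lr=\frac{k-1}{2r}+O(1)\ge\frac1{2r}-C$. This is where $k\ge2$ is used.

Put $z=r^2+\tau^2$, $\ell=\log(1/z)$ and $v=\log\ell$. For small $z$,

$$v'=-\frac{2r}{z\ell},\qquad v''+\frac{v'}r=-\frac{4\tau^2}{z^2\ell}-\frac{4r^2}{z^2\ell^2}\le-\frac4{z\ell^2}.$$

Consequently,

$$\mathcal Lv+Kv\le-\frac2{z\ell^2}+\frac{2C}{\sqrt z\,\ell}+K\log\ell\le0$$

whenever $r,\tau\le r_0$ and $r_0$ is small. Take $\phi=\beta v/v(0)$, where $\beta$ is a fixed nonincreasing cutoff, equal to 1 near zero and supported in $[0,r_0)$.

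As $\tau\to0$, we have $v(0)\to\infty$. Thus $\sup|r\phi'|\to0$, and $\phi\to0$ in $C^2$ where $\beta\ne1$. Equation 13 gives $\mathcal A\psi\le\eta$ for small $\tau$.

It remains to check the sign of

$$\xi(H+\psi)=\xi H+\phi\,f'\,\xi(H\circ\Pi)+R\,\phi'\,\xi r.$$

Near $p$, we have $f'=0$ and $r^2=Q_x(x_-,x_-)$, with $Q_x$ smooth and positive definite. Since $\xi=(2x_-,-2x_+)$, it follows that $\xi(r^2)=(4+O(\|x\|))r^2\ge0$. The last term is therefore nonpositive on a fixed neighborhood of $p$.

On the rest of the tube, $\xi H\le-c<0$. Because $\xi$ is tangent to $S_p$, we have $\xi r=O(r)$ and $\xi(H\circ\Pi)=\xi H+O(r)$. On the support of $\psi$, the expression is thus at most $-\delta c+O(r_0)+O(\sup|r\phi'|)$. Choosing $r_0$ and then $\tau$ small makes it negative. ∎

**Step 3: removing all indices above one.** Start from $H=G$. At stage $n=1,2,\dots$, process the indices $k=d,d-1,\dots,2$ in that order. Apply Lemma A.3 with $b=n+k+1$ to each of the finitely many zeros of index $k$ whose current height is at most $n+k$. The higher indices have already been raised above $b$.

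In the $j$-th application, take $\eta=2^{-j}$, and keep the support inside $O$ and within distance $1/j$ of $Y$. Define

$$G'=G+\sum_j\psi_j,\qquad\mathcal U=\mathbb R^d\setminus Y.$$

The sum is locally finite on $\mathcal U$, and $\mathcal AG'\le\mathcal AG+1$ there. It is infinite on $Y$, because every height satisfies $H\ge H(p)$ on $S_p$. As an increasing limit of continuous functions, $G'$ is lower semicontinuous. Its sublevel sets are therefore compact subsets of $\mathcal U$.

Near the zeros of index 0 and 1, we have $G'=G$. Hence $(\mathcal U,G',\xi)$ is a descent in which every zero other than $o$ has index 1.

**Step 4: three basins with disjoint complements.** Apply the splitting in equation 12 to $G'$, in charts where $G'=G$, changing the function and its image under $\mathcal A$ by at most $1/2$. Treat the saddles in order of increasing value.

At a saddle $p$, the two outgoing orbits cross level $G'(p)-\delta_p$ at two points. The basins of $\xi^+$, $\xi^-$ and $\xi$ are open and dense in this level. Insert the same small isotopy into all three fields, within the chart, so that both points lie in all three basins.

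Now choose $\Lambda_p$ small. Outside it, the flow in the chart contracts $x_+$. So an orbit of any of the three fields that meets $\Lambda_p$ either converges to its own saddle or crosses that level near one of the two points. In the second case it converges to $o$. In particular, $\Lambda_p^\pm\subset\Omega^\pm$.

Every point of $\mathcal U$ lies in at least two of the basins. Indeed, its three orbits coincide until they first meet some $\Lambda_p$. If they never do, they converge to $o$. Otherwise, consider the coordinate $x_1$ at the meeting point. Convergence to the saddle requires $x_1>0$ for $\xi^+$, $x_1<0$ for $\xi^-$, and $x_1=0$ for $\xi$. At most one of these holds.

Write $(G_1,G_2,G_3)=(G'^+,G'^-,G')$. The $i$-th field decreases $G+(G_i-G')$, which extends to a proper function on $\mathbb R^d$. Thus all three keep bounded sets bounded and are descents.

**Step 5: assembling the flows.** Let $F=\min(G_1,G_2,T)$. It is continuous on $\mathbb R^d$ and at least $G-1/2$. Its strict sublevel sets are unions of connected sets containing $o$.

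Choose three disjoint sequences $\mathcal T_i$ as in Appendix A.4. The open sets $\Omega_i\setminus G_i^{-1}(\mathcal T_i)$ cover $\mathcal U$, because a point misses at most one basin and lies on at most one chosen level.

The set $E=\{G'\le T\}\setminus\bigcup_p\operatorname{int}\Lambda_p$ is closed in $\mathbb R^d$. Shrink this cover of $E$ to closed subsets $A_1,A_2,A_3$ of $E$. Add the half-balls $\Lambda_p^+$ to $A_1$ and $\Lambda_p^-$ to $A_2$. Since $G'=G<T$ on the balls, $G_i=F$ on $A_i$.

Lemma A.2 gives $W_1,W_2,W_3$. Set $W_4=T$. Off the sets $A_i$ we have $F=T$, so $\min_iW_i=F$ everywhere.

For $i\le3$, wherever $W_i=F$ we have $\mathcal AW_i=\mathcal AG_i\le\sup\mathcal AG+3/2$. Outside $O\cup\{o\}$ we have $T>G=G'\ge F$. Hence $T$ attains the minimum only at $o$ or where $\mathcal AT<0$. This proves equation 6. Finally, $F\ge G-1/2\ge V-1$ outside a compact set. ∎

### A.7 Proof of Corollary 3.7

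Take the four flows of Theorem 3.6 and set $c_2=c+1$. Only laws matter, so we may take $\sigma$ to be the Cholesky factor of $a$. Approximate $(\mu,\sigma)$ locally uniformly by smooth networks, keeping the diffusion triangular with positive diagonal. For $d\ge2$, compositions of affine maps and flows of tanh networks approximate every smooth diffeomorphism in $C^2$ on compact sets (Ishikawa et al., 2023, Theorem 44). Use them to approximate each $\Phi_i$.

The centers converge, so equation 3 holds for large $n$. On each compact set the projection is eventually inactive. Otherwise, a convergent subsequence of points with a fixed minimizing index would violate equation 6. The projected coefficients therefore converge locally uniformly. Stopping and Grönwall's inequality give convergence in law on bounded time intervals, uniformly over compact sets of initial states.

For fixed $R>0$ and large $n$, the connected set $\{W_i^n\le R\}$ contains $o_i$ and misses $\{W_i=R+1\}$. Hence $\{\widehat V_n\le R\}\subset K_R:=\{\widehat V\le R+1\}$. By equation 5,

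$$\sup_{x\in K}\ \sup_{t\ge0}\ \mathbb P(X_t^{n,x}\notin K_R)\le C_K/R.$$

Geometric ergodicity gives a time $S$ after which the true law is within $1/R$ of the invariant law, from every point of $K\cup K_R$. For $t\ge S$, condition $X^n$ at time $t-S$ and use finite-time convergence on $K_R$. Both laws are then within $O(1/R)+o(1)$ of the invariant law, uniformly in $t$. For $t\le S$, use finite-time convergence directly. Let $n\to\infty$ and then $R\to\infty$. ∎
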